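# Sharp posterior estimates for density coupling schemes for Hamilton–Jacobi equations, before and after caustics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Liu and Zhou learn the gradient of the solution of a Hamilton–Jacobi equation from $N$ Hamiltonian trajectories with time step $h$. They bound its density-weighted $L^1$ residual by training errors plus a remainder of order $h+N^{-1/2}$, up to a logarithm. For smooth data we replace this remainder by $h^{r-1}+W/N$, again up to a logarithm, where $r-1$ is the order of the integrator and $W$ is the number of network parameters. The estimate is two-sided, needs no classical solution, and holds for networks that depend on the sample. Both terms are sharp. We also bound the residual in terms of the training loss, with the optimal exponent. After caustics form, a small residual may be unattainable. For this regime and uniformly convex Hamiltonians, we give a loss on the same particles that controls the weighted error in the viscosity solution and its gradient. The remainder has the same order, and the constants do not involve the Hessian of the network.

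**Key words.** Hamilton–Jacobi equation, density coupling, posterior estimate, caustics, viscosity solution

**MSC codes.** 65M15, 65M75, 49L25, 68T07

## 1. Introduction

We study error control for learning-based solvers of the Cauchy problem

$$\partial_tu+H(x,\nabla u)=0\quad\text{in }\mathbb R^d\times(0,T],\qquad u(\cdot,0)=g.\tag{1.1}$$

Such equations govern value functions in optimal control and phases in semiclassical analysis, often in dimensions where grids cannot be used.

Several grid-free methods rest on characteristics. The formulas in [5, 18] evaluate $u$ at a point by minimizing the action over the momentum at that point. In [13] a network is fitted to optimal trajectories. In [16] it is trained to satisfy an implicit formula derived from the characteristic equations.

A second line of work converts residuals into errors. The $L^1$ theory of Lin and Tadmor [11] requires semiconcave approximations. Posterior bounds for stationary equations are given in [1, 12], and [2] uses the residual of a monotone difference scheme. Nakano [14] treats second-order Bellman equations in the maximum norm. His posterior bound needs $C^3$ control of the approximation and involves the power $1/(d+3)$ of the loss.

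Our starting point is the density coupling scheme of Cui, Liu and Zhou [6]. It draws $N$ particles from a density $\rho_0$, advances them by $M$ steps of an integrator with local error $O(h^r)$, and fits a network gradient $\nabla\psi_\theta$ to their momenta. Let $\mathcal E_i$ be the $L^1$ norm of $\nabla(\partial_t\psi_\theta+H(x,\nabla\psi_\theta))$ under the particle law at step $i$. The main result of [6], Theorem 3.1 there, states that with probability $1-\epsilon$,

$$\mathcal E_i\le \delta_i+\nu\varepsilon_i+\tfrac12\lambda h+\eta h^{r-1}+R\sqrt{\frac{\ln(2M/\epsilon)}{2N}}.\tag{1.2}$$

Here $\varepsilon_i$ and $\delta_i$ are the mean sizes of the training errors and of their difference quotients in time, and $\nu,\lambda,\eta,R$ depend on the network. If a classical solution exists, [6, Appendix F] obtains the order $h^{r-2}$ at the price of spatial derivatives of the training errors. We know of no later improvement.

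We strengthen (1.2) in four ways.

1. **Time step.** The discretization error has the full order $h^{r-1}$ of the integrator, whether or not a classical solution exists (Theorem 3.2).
2. **Sampling.** The last term becomes $O(W/N)$ up to a logarithm, simultaneously for all networks in a family with $W$ parameters (Theorem 3.2). This uniformity matters. The proof of (1.2) treats the network as fixed, and with the constants of that proof (1.2) can fail for an exact minimizer of the loss (section 4.3).
3. **Training error.** The loss controls $\delta_i$ directly only with a factor $1/h$. We eliminate $\delta_i$ and obtain a bound by the loss that is uniform as $h\to0$ (Corollary 3.3).
4. **Caustics.** After characteristics cross, no smooth function need have a small residual (section 4.4). We introduce a modified loss, prove a two-sided estimate of the error with respect to the viscosity solution, and deduce convergence (Theorem 3.4 and Corollary 3.5).

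The first three items concern the unchanged scheme of [6], and section 4 shows that each is sharp. Under assumption (V) below, the fourth answers the first question in [6, section 5], which asks for a variant of the scheme that computes the viscosity solution.

Several ingredients are borrowed. Restarting the exact flow from a numerical state, and using higher-order difference formulas, are ideas of [6]. Our sampling lemma is a standard relative deviation bound in the spirit of [9], and uniform sampling bounds for residuals also appear in [14, 17]. For $H=H(p)$, one term of our modified loss is a one-sided part of the residual of Park and Osher [16]. The new step is to pair it with a one-sided constraint given by the forward actions. This pair identifies the viscosity solution without any knowledge of which particles are still minimizing, and without semiconcavity of the network.

## 2. Density coupling and the action

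This section fixes the particle system and collects the properties of the action that are needed after caustics.

### 2.1. The particle system

Throughout, $\partial_pH$ and $\partial_xH$ are Lipschitz on $\mathbb R^{2d}$ with constants $L_1$ and $L_2$, and $L=L_1+L_2$. We assume that $g\in C^1$ and that $\rho_0$ is a compactly supported probability density. Let $\Phi_t$ be the flow of

$$\dot x=\partial_pH(x,p),\qquad \dot p=-\partial_xH(x,p).\tag{2.1}$$

It is $e^{L|t|}$-Lipschitz. The particle issued from $y$ is $(X_t(y),P_t(y))=\Phi_t(y,\nabla g(y))$. The symbol $\mathbb E$ denotes expectation over $y\sim\rho_0$ with the network held fixed, and $\rho_t$ is the law of $X_t$.

### 2.2. The action after singularities form

In sections 2.2, 2.3 and 3.3 we also assume:

**(V)** $H,g\in C^2$, $\partial_p^2H\succeq\alpha I$ for some $\alpha>0$, and $H(\cdot,0)$, $\partial_pH(\cdot,0)$, $\nabla g$, $\nabla^2g$ are bounded.

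The conditions on $H$ hold for $\frac12|p|^2+V(x)$ when $V$ and $\nabla^2V$ are bounded. Under (V), the Legendre transform $H^*(x,v)$ of $H$ in $p$ is $C^2$. Its Hessian is bounded, since its blocks are polynomials in the blocks of $\nabla^2H$ and in $(\partial_p^2H)^{-1}$. Let $C_*$ bound the operator norms of $\nabla^2H^*$ and $\nabla^2g$. Since $H$ is conserved and uniformly coercive in $p$, there is $\Lambda$ with $|P_t(y)|\le\Lambda$ for all $t$ and $y$.

We use the following classical facts [4, 7]. The viscosity solution of (1.1) is the continuous function

$$u(x,t)=\min_{\xi_t=x}I_t(\xi),\qquad I_t(\xi)=g(\xi_0)+\int_0^tH^*(\xi_s,\dot\xi_s)\,ds.\tag{2.2}$$

The minimum over Lipschitz curves is attained, and each minimizer is the position component of a solution of (2.1).

Given $(x,p,t)$, put $(\xi_s,\pi_s)=\Phi_{s-t}(x,p)$ and define

$$A(x,p,t)=I_t(\xi)=g(\xi_0)+\int_0^t\big(\pi_s\cdot\partial_pH(\xi_s,\pi_s)-H(\xi_s,\pi_s)\big)\,ds.$$

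The set of minimizing momenta is $\mathcal P(x,t)=\{p:A(x,p,t)=u(x,t)\}$. The action of a particle is $S_t(y)=A(X_t(y),P_t(y),t)$.

By (2.2), the function $t\mapsto S_t-u(X_t,t)$ is continuous, nondecreasing and initially zero. Hence each particle has a *cut time* $T_*(y)\in[0,\infty]$ such that

$$S_t\ge u(X_t,t),\quad\text{with equality exactly when }t\le T_*.\tag{2.3}$$

**Lemma 2.1.** *Assume (V). Let $0<t\le T$, $0<s\le1$ and $x,p,v\in\mathbb R^d$. Put $C_1=\frac12C_*e^{2LT}(1+T+TL^2)$.*

*(i) The set $\mathcal P(x,t)$ is nonempty. Each of its elements is $P_t(y)$ for some $y$ with $X_t(y)=x$ and $T_*(y)\ge t$. The function $u(\cdot,t)$ is $\Lambda$-Lipschitz, and $\mathcal P(x,t)=\{\nabla u(x,t)\}$ wherever it is differentiable.*

*(ii) $0\le A(x,p,t)-u(x,t)\le C_1\operatorname{dist}(p,\mathcal P(x,t))^2$.*

*(iii) If $s\le t$, then $u(x+v,t)\le A(x,p,t)+p\cdot v+C_*|v|^2/s$.*

*(iv) If $t+s\le T_*(y)$, then $u(X_t+v,t)\ge S_t+P_t\cdot v-C_*|v|^2/s$.*

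These are variants of the usual semiconcavity and semiconvexity estimates [4], and Appendix A proves them. By (i), if $X_t$ is injective on $\mathbb R^d$, then $T_*\ge t$ for every particle.

For a trial function $\psi$, consider

$$\big(A(X_t,\nabla\psi(X_t,t),t)-\psi(X_t,t)\big)^++\big(\psi(X_t,t)-S_t\big)^+.\tag{2.4}$$

For $\psi=u$ this vanishes wherever $u$ is differentiable, even on particles past their cut time. The least squares integrand $|\nabla\psi(X_t,t)-P_t|^2$ lacks this property.

### 2.3. Covering a prescribed region

The next result shows how to choose $\rho_0$ so that the minimizing particles cover a given set. Let

$$V_0=\sup_{x,\ |p|\le\Lambda}|\partial_pH(x,p)|,\qquad J=\sup_{y,\ 0\le t\le T}|\det\nabla X_t(y)|.$$

Both are finite under (V).

**Proposition 2.2.** *Assume (V). Let $\Omega$ be a bounded Borel set, and suppose that $\rho_0\ge\underline\rho>0$ at all points within distance $V_0T$ of $\Omega$. Then, for $0<t\le T$ and every Borel function $F\ge0$,*

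$$\int_\Omega F\,dx\le\frac J{\underline\rho}\,\mathbb E\big[\mathbf 1_{\{t\le T_*\}}F(X_t)\big].$$

*Proof.* Let $Y=\{y:X_t(y)\in\Omega,\ t\le T_*(y)\}$. Lemma 2.1(i) gives $X_t(Y)=\Omega$. Particles move with speed at most $V_0$, so $\rho_0\ge\underline\rho$ on $Y$. By the area formula, $\int_\Omega F\le\int_YF(X_t)|\det\nabla X_t|\,dy$, and the claim follows. ∎

## 3. Posterior estimates

We first describe the two training problems, and then prove one estimate for each.

### 3.1. Algorithm

Let $h=T/M$ and $t_i=ih$. An integrator with continuous one-step map $\tilde\Phi_h$ produces

$$\tilde z_i(y)=(\tilde x_i(y),\tilde p_i(y))=\tilde\Phi_h^{\,i}(y,\nabla g(y)).$$

Let $\mathcal K$ be a closed ball containing $\Phi_s(\tilde z_i(y))$ for all $y\in\operatorname{supp}\rho_0$, $0\le i\le M$ and $|s|\le T$. Let $\mathcal K_x$ be its projection on the positions. We assume, for an integer $r\ge2$, that

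$$|\tilde\Phi_h-\Phi_h|\le C_\Phi h^r\quad\text{on }\mathcal K,\tag{3.1}$$

with $\mathcal K$ and $C_\Phi$ independent of $h$. Standard integrators of order $r-1$ have this property for smooth $H$ and small $h$.

The networks $\psi_\theta(x,t)$ are indexed by an arbitrary set $\Theta\subset\{\theta\in\mathbb R^W:|\theta|\le B\}$, fixed before sampling. Draw $y^{(1)},\dots,y^{(N)}$ independently from $\rho_0$, and write $\mathbb E_N$ for the average over them.

- **Least squares scheme [6].** With $e_i=\nabla\psi_\theta(\tilde x_i,t_i)-\tilde p_i$, minimize
$$\mathrm{Loss}(\theta)=\frac1M\sum_{i=1}^M\mathbb E_N|e_i|^2.$$

- **Action scheme.** Append the equation $\dot S=p\cdot\partial_pH-H$ to (2.1). Forward integration gives approximations $\tilde S_i$ of $S_{t_i}$, and backward integration from $(x,p)$ gives approximations $\tilde A_i(x,p)$ of $A(x,p,t_i)$. Minimize $\frac1M\sum_{i=1}^MQ_i(\theta)$, where
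$$Q_i(\theta)=\mathbb E_N\Big[\big(\tilde A_i(\tilde x_i,\nabla\psi_\theta)-\psi_\theta\big)^++\big(\psi_\theta-\tilde S_i\big)^+\Big]\tag{3.2}$$
and the network is evaluated at $(\tilde x_i,t_i)$.

The second loss is the discrete form of (2.4). Each of its terms costs one backward trajectory. For $H=H(p)$, the function $A$ is explicit.

Both analyses use one sampling bound. For $\Gamma>0$ and $\epsilon\in(0,1)$, set

$$\kappa=W\ln(1+2B\Gamma N)+\ln(2M/\epsilon).\tag{3.3}$$

**Lemma 3.1.** *For $\theta\in\Theta$ and $1\le i\le M$, let $f_{\theta,i}\ge0$ be bounded Borel functions on $\operatorname{supp}\rho_0$ with $|f_{\theta,i}-f_{\theta',i}|\le\Gamma|\theta-\theta'|$. With probability at least $1-\epsilon$, for all $\theta$, all $i$ and all $\gamma\in(0,\frac12]$,*

$$|\mathbb E_Nf_{\theta,i}-\mathbb Ef_{\theta,i}|\le\gamma\,\mathbb Ef_{\theta,i}+\frac{\kappa\sup f_{\theta,i}+3}{\gamma N}.$$

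The proof is in Appendix B. For the tanh networks of [6] with fixed depth, the chain rule bounds the constants $\Gamma$ used below by a polynomial in $B$ and $W$. Thus $\kappa$ is $W$ times a logarithm.

### 3.2. Bound on the residual

This subsection uses neither (V) nor convexity of $H$. Define

$$\mathcal R_\theta=\nabla\big(\partial_t\psi_\theta+H(x,\nabla\psi_\theta)\big),\qquad\mathcal E_i=\mathbb E|\mathcal R_\theta(\tilde x_i,t_i)|.$$

Fix an integer $m\ge1$, and suppose that $H$ and every $\nabla\psi_\theta$ are locally $C^{m,1}$ in all their variables. For $m=1$, this is the regularity used in the proof of (1.2).

Let $a_j=(-1)^{j-1}\binom mj/j$ for $1\le j\le m$, and $a_0=-\sum_{j\ge1}a_j$. Choose an integer stride $\ell$ with $1\le\ell\le M/(2m)$. For $1\le i\le M$, put $\sigma_i=1$ if $i+m\ell\le M$, and $\sigma_i=-1$ otherwise. The indices $i+\sigma_ij\ell$, $0\le j\le m$, then lie in $\{1,\dots,M\}$. The training quantities are

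$$\varepsilon_i=\mathbb E_N|e_i|,\qquad\delta_i^{m,\ell}=\mathbb E_N|D_i|,\qquad D_i=\frac{\sigma_i}{\ell h}\sum_{j=0}^ma_j\,e_{i+\sigma_ij\ell}.$$

For $i<M$, the number $\delta_i^{1,1}$ is the $\delta_i$ of (1.2).

Let $b$ and $R$ be the suprema of $\|\nabla^2\psi_\theta\|$ and $|\mathcal R_\theta|$ on $\mathcal K_x\times[0,T]$, and put

$$\nu=L_1b+L_2,\qquad\eta=(1+b)C_\Phi e^{LT}.$$

For the exact trajectory $(\hat x(t),\hat p(t))=\Phi_{t-t_i}(\tilde z_i(y))$ through a numerical state, let

$$\hat e(t)=\nabla\psi_\theta(\hat x(t),t)-\hat p(t),\qquad0\le t\le T.\tag{3.4}$$

Let $\lambda_m$ be a Lipschitz constant of the derivative $\hat e^{(m)}$, common to all $i$ and all $y\in\operatorname{supp}\rho_0$. It can be bounded independently of $h$ and $N$ in terms of the $C^{m,1}$ norms of $H$ on $\mathcal K$ and of $\nabla\psi_\theta$ on $\mathcal K_x\times[0,T]$. As in (1.2), the constants $\nu,\eta,\lambda_m,R$ depend on $\theta$.

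**Theorem 3.2 (Two-sided posterior estimate of the residual).** *In the setting above, suppose that $|\mathcal R_\theta-\mathcal R_{\theta'}|\le\Gamma|\theta-\theta'|$ on $\mathcal K_x\times[0,T]$. With probability at least $1-\epsilon$, for all $\theta\in\Theta$, $1\le i\le M$, $1\le\ell\le M/(2m)$ and $\gamma\in(0,\frac12]$,*

$$\big|\mathcal E_i-\delta_i^{m,\ell}\big|\le\gamma\mathcal E_i+\nu\varepsilon_i+\frac{\lambda_m(\ell h)^m}{m+1}+(2^m-1)\eta h^{r-1}+\frac{R\kappa+3}{\gamma N}.\tag{3.5}$$

*In particular, if $m=r-1$ and $M\ge2m$, the output of any training procedure with values in $\Theta$ satisfies*

$$\mathcal E_i\le2\delta_i^{m,1}+2\nu\varepsilon_i+(\lambda_m+2^r\eta)\,h^{r-1}+\frac{4(R\kappa+3)}N.\tag{3.6}$$

*Proof.* Fix $\theta$, $i$ and $y$. Write $\tau=\ell h$, and let $\hat e$ be given by (3.4). By (2.1),

$$\hat e'(t_i)=\partial_t\nabla\psi_\theta+\nabla^2\psi_\theta\,\partial_pH(\tilde x_i,\tilde p_i)+\partial_xH(\tilde x_i,\tilde p_i),$$

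where the network is evaluated at $(\tilde x_i,t_i)$. Replacing $\tilde p_i$ by $\nabla\psi_\theta=\tilde p_i+e_i$ turns the right side into the residual. Therefore

$$|\mathcal R_\theta(\tilde x_i,t_i)-\hat e'(t_i)|\le\nu|e_i|.\tag{3.7}$$

The weights $a_j$ give the derivative at $0$ of the interpolation polynomial with nodes $0,\dots,m$. The classical remainder formula for this derivative yields

$$\Big|\hat e'(t_i)-\frac{\sigma_i}\tau\sum_{j=0}^ma_j\,\hat e(t_i+\sigma_ij\tau)\Big|\le\frac{\lambda_m\tau^m}{m+1}.\tag{3.8}$$

The formula applies to smooth scalar functions. It extends to $\hat e$ by projecting on a unit vector and mollifying.

Next we compare $\hat e(t_n)$ with $e_n$. The points $\zeta_k=\Phi_{t_n-t_k}(\tilde z_k)$ satisfy $\zeta_n=\tilde z_n$ and $\zeta_i=(\hat x(t_n),\hat p(t_n))$. By (3.1),

$$|\zeta_{k+1}-\zeta_k|\le e^{LT}|\tilde\Phi_h(\tilde z_k)-\Phi_h(\tilde z_k)|\le C_\Phi e^{LT}h^r.$$

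Summing between $i$ and $n$ gives $|e_n-\hat e(t_n)|\le\eta|n-i|h^r$. For $n=i+\sigma_ij\ell$, this bound equals $\eta j\tau h^{r-1}$. It is proportional to $\tau$, so division by $\tau$ loses no order.

Since $\sum_jj|a_j|=2^m-1$, combining this with (3.7) and (3.8) gives

$$|\mathcal R_\theta(\tilde x_i,t_i)-D_i|\le\nu|e_i|+\frac{\lambda_m\tau^m}{m+1}+(2^m-1)\eta h^{r-1}.$$

Average over the sample, and apply Lemma 3.1 to $f_{\theta,i}=|\mathcal R_\theta(\tilde x_i,t_i)|$. This proves (3.5). The choice $\ell=1$, $\gamma=\frac12$ gives (3.6). ∎

Because $\sum_ja_j=0$, summation by parts bounds $\delta_i^{m,1}$ by a constant depending on $m$ times the sum of $m$ neighbouring values $\delta_n^{1,1}$. Thus (3.6) needs no training information beyond that in (1.2). A larger stride removes the difference quotients altogether, by a discrete Landau–Kolmogorov argument.

**Corollary 3.3 (Control by the loss).** *Let $M\ge2m$. On the event of Theorem 3.2, every $\theta\in\Theta$ satisfies*

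$$\frac1M\sum_{i=1}^M\mathcal E_i\le c_m\Big(\lambda_m^{\frac1{m+1}}\,\mathrm{Loss}^{\frac m{2m+2}}+\big(\nu+T^{-1}\big)\mathrm{Loss}^{\frac12}+\lambda_mh^m+\eta h^{r-1}\Big)+\frac{4(R\kappa+3)}N,$$

*where $c_m$ depends only on $m$.*

*Proof.* Put $E=\mathrm{Loss}^{1/2}$, so that $\frac1M\sum_i\varepsilon_i\le E$. For fixed $j$, the map $i\mapsto i+\sigma_ij\ell$ takes each value at most twice. Hence

$$\frac1M\sum_i\delta_i^{m,\ell}\le\frac{2E}{\ell h}\sum_j|a_j|.$$

We may assume $E,\lambda_m>0$, by enlarging them and passing to the limit. Let $\tau_*=(E/\lambda_m)^{1/(m+1)}$ and

$$\ell=\min\{\lceil\tau_*/h\rceil,\ \lfloor M/(2m)\rfloor\}.$$

Then $\ell h\le\tau_*+h$ and $1/(\ell h)\le1/\tau_*+4m/T$. Use these bounds in (3.5) with $\gamma=\frac12$, and average over $i$. ∎

### 3.3. Bound on the error after caustics

We now assume (V) and turn to the action scheme. The networks need only be $C^1$ in $x$. Suppose that, on $\mathcal K_x\times[0,T]$,

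$$|\psi_\theta|,\ |\nabla\psi_\theta|\le\Lambda_0,\qquad|\psi_\theta-\psi_{\theta'}|,\ |\nabla\psi_\theta-\nabla\psi_{\theta'}|\le\Gamma|\theta-\theta'|.\tag{3.9}$$

Suppose also that, for $y\in\operatorname{supp}\rho_0$, $x\in\mathcal K_x$ and $|p|\le\Lambda_0$,

$$|\tilde x_i-X_{t_i}|,\quad|\tilde S_i-S_{t_i}|,\quad|\tilde A_i(x,p)-A(x,p,t_i)|\ \le\ \Delta:=C_0h^{r-1}.\tag{3.10}$$

This is the usual global error bound for an ODE solver of order $r-1$, and caustics do not affect it. Taking suprema over the same ranges and over $t\le T$, put

$$C_2=2+2\Lambda_0+\sup|A|+\sup|\partial_pA|+\sup|S_t|.$$

We measure the gradient error by

$$\mathrm{Err}_\theta(x,t)=\operatorname{dist}\big(\nabla\psi_\theta(x,t),\mathcal P(x,t)\big).$$

It equals $|\nabla\psi_\theta-\nabla u|$ wherever $u(\cdot,t)$ is differentiable. With the weight $w_i=\min\{1,\,t_i,\,(T_*-t_i)^+\}$, define

$$\mathcal D_i^-=\mathbb E\Big[\mathbf 1_{\{t_i\le T_*\}}|\psi_\theta-u|+\frac{w_i}{16C_*}\mathrm{Err}_\theta^2\Big],\qquad\mathcal D_i^+=\mathbb E\Big[|\psi_\theta-u|+C_1\mathrm{Err}_\theta^2\Big].$$

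The functions are evaluated at $(\tilde x_i,t_i)$. Thus $\mathcal D_i^+$ is weighted by the full coupling density, and $\mathcal D_i^-$ by the part carried by minimizing particles.

**Theorem 3.4 (Posterior estimate for the viscosity solution).** *Assume (V), (3.9) and (3.10), with $T>0$ arbitrary. Set*

$$\beta=(8+4\Lambda)C_0h^{r-1}+\frac{8C_2(\kappa+3)}N.$$

*With probability at least $1-\epsilon$, for all $\theta\in\Theta$ and $1\le i\le M$,*

$$\mathcal D_i^-\le4Q_i+\beta,\qquad Q_i\le\tfrac32\mathcal D_i^++\beta.\tag{3.11}$$

*If $\Omega$ and $\rho_0$ are as in Proposition 2.2, then on the same event*

$$\|(\psi_\theta-u)(\cdot,t_i)\|_{L^1(\Omega)}\le\frac J{\underline\rho}\Big(4Q_i+\beta+(\Lambda+\Lambda_0)C_0h^{r-1}\Big).\tag{3.12}$$

*Proof.* Fix $\theta$, $i$ and $y$, and omit the time argument $t_i$. Write $x=\tilde x_i$, $\psi=\psi_\theta$ and $(X,P,S)=(X_{t_i},P_{t_i},S_{t_i})$. Let

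$$f=f_{\theta,i}(y)=\big(A(x,\nabla\psi(x))-\psi(x)\big)^++\big(\psi(x)-S\big)^+.$$

By (3.10), $|\mathbb E_Nf-Q_i|\le2\Delta$. By (2.3) and the Lipschitz bound on $u$,

$$S\ge u(x)-\Lambda\Delta\quad\text{always},\qquad S\le u(x)+\Lambda\Delta\quad\text{if }t_i\le T_*.\tag{3.13}$$

We first bound the value error. If $t_i\le T_*$, then $u\le A$ and (3.13) give

$$|\psi(x)-u(x)|=(u(x)-\psi(x))^++(\psi(x)-u(x))^+\le f+\Lambda\Delta.\tag{3.14}$$

For the gradient error, suppose that $s=w_i>0$. Use Lemma 2.1(iv), the Lipschitz bound and Lemma 2.1(iii), in this order. For all $p$ and $v$ we obtain

$$S+P\cdot v-\frac{C_*|v|^2}s\le u(X+v)\le u(x+v)+\Lambda\Delta\le A(x,p)+p\cdot v+\frac{C_*|v|^2}s+\Lambda\Delta.$$

The choice $v=s(P-p)/(4C_*)$ gives

$$\frac s{8C_*}|P-p|^2\le A(x,p)-S+\Lambda\Delta.$$

For $p=\nabla\psi(x)$, the right side is at most $f+\Lambda\Delta$. For $p\in\mathcal P(x)$, it is at most $2\Lambda\Delta$ by (3.13). Consequently

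$$\frac{w_i}{16C_*}\mathrm{Err}_\theta(x)^2\le f+3\Lambda\Delta,\tag{3.15}$$

and this is trivial when $w_i=0$.

In the other direction, Lemma 2.1(ii) and (3.13) show, for every particle, that

$$f\le A(x,\nabla\psi(x))-u(x)+|\psi(x)-u(x)|+\Lambda\Delta\le C_1\mathrm{Err}_\theta(x)^2+|\psi(x)-u(x)|+\Lambda\Delta.$$

Taking expectations here and in (3.14)–(3.15), we find

$$\mathcal D_i^-\le2\,\mathbb Ef+4\Lambda\Delta,\qquad\mathbb Ef\le\mathcal D_i^++\Lambda\Delta.\tag{3.16}$$

By (3.9), the functions $f_{\theta,i}/C_2$ take values in $[0,1]$ and are $\Gamma$-Lipschitz in $\theta$. Lemma 3.1 with $\gamma=\frac12$ therefore gives, with the stated probability and for all $\theta$ and $i$,

$$|Q_i-\mathbb Ef|\le\tfrac12\mathbb Ef+2\Delta+\frac{2C_2(\kappa+3)}N.$$

Together with (3.16), this proves (3.11).

Finally, apply Proposition 2.2 to $F=|\psi-u|$. Since $|F(X)-F(x)|\le(\Lambda+\Lambda_0)\Delta$, we obtain (3.12). ∎

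The constants in (3.11) involve only the values and first spatial derivatives of the network. These can stay bounded while the network approximates a shock, whereas its Hessian cannot. The dimension enters (3.11) only through $\kappa$ and the stated bounds on the data.

We use a bar for averages over $1\le i\le M$.

**Corollary 3.5 (Convergence).** *On the event of Theorem 3.4, every $\hat\theta\in\Theta$ with $\bar Q(\hat\theta)\le\inf_\Theta\bar Q+\epsilon_{\rm opt}$ satisfies*

$$\bar{\mathcal D}^-(\hat\theta)\le6\inf_\Theta\bar{\mathcal D}^++4\epsilon_{\rm opt}+5\beta.$$

*Suppose further that $\Lambda_0>\max\{\Lambda,\sup_{\mathcal K_x\times[0,T]}|u|\}$. Let $\Theta$ consist of all one-hidden-layer tanh networks of a given width with $|\theta|\le B$ that obey the bound $\Lambda_0$ in (3.9). Then, for each $M$, $\inf_\Theta\bar{\mathcal D}^+\to0$ as the width and $B$ tend to infinity.*

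*Proof.* Apply the first inequality of (3.11) to $\hat\theta$, and the second to an arbitrary $\theta$. This gives the estimate. The approximation statement is proved in Appendix C. ∎

Any accuracy in $\bar{\mathcal D}^-$ is therefore reached by choosing $h$ and $\epsilon_{\rm opt}$, then the network size, and then $N$. Under the hypothesis of Proposition 2.2, the same holds for the time-averaged error in $L^1(\Omega)$.

## 4. Examples

The following examples test each part of the estimates. All are solved by hand. We fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. In sections 4.1–4.3, $d=1$, $T=1$ and $g=0$.

### 4.1. Dependence on the time step

Let $H=\frac12(p^2+x^2)$, and let $\rho_0$ be uniform on $[1,2]$. Use the symplectic Gauss method with $q$ stages, so that $r=2q+1$. Its stability function is the diagonal Padé approximant of the exponential [8]. Each step is therefore a rotation by an angle $\omega_hh$, with $|\omega_h-1|\asymp h^{r-1}$.

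The numerical particles are $(y\cos\omega_ht_i,-y\sin\omega_ht_i)$. For small $h$, the function $\psi=-\frac12x^2\tan(\omega_ht)$ has zero loss, and its constants $\nu,\eta,\lambda_m$ stay bounded. Its residual is

$$(1-\omega_h)\,x\sec^2(\omega_ht),$$

so $\mathcal E_i\ge|1-\omega_h|$ for every $N$. The order $r-1$ cannot be raised.

### 4.2. Dependence on the loss

Let $H=\frac12p^2$. The particles are at rest, and the Störmer–Verlet method is exact. For $\psi=\omega^{-m-1}x\sin\omega t$, we have

$$\lambda_m=1,\qquad\nu=\eta=0,\qquad\mathrm{Loss}\le\omega^{-2m-2}.$$

The residual is $\omega^{-m}\cos\omega t$. Letting $M,N\to\infty$ and then $\omega\to\infty$ shows that the exponent $m/(2m+2)$ in Corollary 3.3 cannot be increased.

### 4.3. Dependence on the sample size

Keep $H=\frac12p^2$, and let $\rho_0$ be uniform on $[0,1]$. Among the $n$ cells $(j/n,(j+1)/n)$, choose $k$ that contain no sample, with index set $\mathcal J$. Put

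$$\psi(x,t)=n^{-3/2}\sum_{j\in\mathcal J}\chi(nx-j).$$

This is a network with activation $\chi$ and $W=3k$ parameters. It has zero loss, so it is a global minimizer. Its residual is $\sum_{j\in\mathcal J}(\chi'\chi'')(nx-j)$. Thus

$$R=\|\chi'\chi''\|_\infty,\qquad\mathcal E_i=\frac kn\|\chi'\chi''\|_{L^1}.$$

First take $n=2N$ and $k=N$, which is possible for every sample. Then $\mathcal E_i$ is a positive constant. The constants constructed in [6] satisfy $\lambda=O(N^{3/2})$ and $\eta=0$. For $M=N^2$, the right side of (1.2) therefore tends to zero. A bound valid for trained networks must account for the size of the family, as $\kappa$ does.

Next take $n=\lceil4N/\ln N\rceil$ and any $1\le k\le\sqrt N$. For large $N$, the number $Z$ of empty cells has mean

$$n(1-1/n)^N\ge nN^{-1/3}\ge2\sqrt N.$$

Its variance is at most its mean, because $(1-2/n)^N\le(1-1/n)^{2N}$. By Chebyshev's inequality, $Z\ge k$ with probability tending to one. In that case $\mathcal E_i\asymp W\ln N/N$.

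Here $B$ and $\Gamma$ can be taken polynomial in $N$, so $\kappa\asymp W\ln N$ for fixed $M$ and $\epsilon$. Moreover $\delta_i^{m,1}=\varepsilon_i=\lambda_m=\eta=0$. Hence the sampling term in (3.6) is attained up to a constant, including its logarithm.

### 4.4. The residual after a caustic

Consider the one-dimensional problem underlying [6, section 4.2]: $H=\frac12p^2$, $g=\cos x$, and $\rho_0$ uniform on $[-\pi,\pi]$. A caustic forms at $t=1$.

**Proposition 4.1.** *For every $T>1$ there is $c_T>0$ such that every $\psi\in C^2$, with residual $\mathcal R$, satisfies*

$$\int|\psi_x(\cdot,0)-g'|\,d\rho_0+\int_0^T\!\!\int|\mathcal R|\,d\rho_t\,dt\ge c_T.$$

*Proof.* We follow the subgraph of $v=\psi_x$, as in Brenier's transport-collapse method [3]. The map $X_t(y)=y-t\sin y$ fixes $\pm\pi$ and is $(1+T)$-Lipschitz. Hence $\rho_t\ge1/(2\pi(1+T))$ on $[-\pi,\pi]$, and it suffices to treat Lebesgue measure on this interval.

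Since $T>1$, we have $\sin(cT)>c$ for small $c>0$. We can therefore choose $a>0$ and $0<c_-<c_+$, with $a+c_+T\le\pi$, such that

$$g'(x-cT)>c,\qquad g'(x+cT)<-c\qquad\text{for }|x|\le a,\ c_-\le c\le c_+.\tag{4.1}$$

Let $U=\{(x,c):|x|\le a,\ c_-\le|c|\le c_+\}$ and $\chi_s=\chi(\cdot/s)$. Along the line $x_t=x-c(T-t)$,

$$\frac d{dt}\chi_s\big(v(x_t,t)-c\big)=\chi_s'(v-c)\big(\mathcal R+(c-v)v_x\big).$$

Integrate the absolute value over $U\times[0,T]$, change variables from $x$ to $x_t$, and integrate in $c$ first. The result is at most $\int_0^T\int_{-\pi}^\pi(|\mathcal R|+s|v_x|)$.

Let $s\to0$. Then replace $v(\cdot,0)$ by $g'$, using $\int|\mathbf 1_{\{v>c\}}-\mathbf 1_{\{g'>c\}}|\,dc=|v-g'|$. This gives

$$\int_U\big|\mathbf 1_{\{v(x,T)>c\}}-\mathbf 1_{\{g'(x-cT)>c\}}\big|\le\int_{-\pi}^\pi|v(\cdot,0)-g'|+\int_0^T\!\!\int_{-\pi}^\pi|\mathcal R|.$$

For $c>0$, the second indicator equals $1$ at $c$ and $0$ at $-c$, by (4.1). The first indicator is nonincreasing in $c$, so it disagrees with the second at one of these two points. The left side is thus at least $2a(c_+-c_-)$. ∎

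No refinement of a bound on this residual can prove convergence here. The example satisfies (V), so Theorem 3.4 and Corollary 3.5 do apply.

### 4.5. Dependence on the dimension

Unlike (3.11), the unweighted estimate (3.12) has a factor that can grow exponentially with $d$. The standard hidden-well argument [15] shows that an exponential cost is unavoidable there.

Let $H=\frac12|p|^2$, and let $\Omega$ be the unit ball. Compare $g=0$ with

$$g_z(y)=-9\chi(1-|y-z|^2),\qquad|z|\le3.$$

These data satisfy (V) with bounds independent of $d$. The first solution is zero. By (2.2), the second is at most $-1$ on $\Omega$ at time $1$.

Consider any procedure, possibly adaptive and random, that evaluates $g$ and its derivatives at no more than $n$ points. Run it on $g=0$, and take $z$ uniform in the ball of radius $3$. Some evaluation point lies in $\operatorname{supp}g_z$ with probability at most $n3^{-d}$. Hence, for some $z$, the runs on $0$ and $g_z$ coincide with probability at least $1-n3^{-d}$.

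Suppose the procedure certifies that $\psi=0$ has mean error below $1$ on $\Omega$ at time $1$, with probability at least $3/4$ when $g=0$, and with probability at most $1/4$ when that claim is false. Then $n\ge3^d/2$.

## 5. Conclusion

For the density coupling scheme of [6], we have determined the sharp dependence of the posterior residual bound on the time step, the sample size and the training loss. Under (V), replacing least squares by the action loss (3.2) gives a posterior error estimate for the viscosity solution at all times, with a remainder of the same order.

Three questions remain.

- Corollary 3.5 assumes an approximate minimizer. We have not analysed gradient-based training of (3.2) or tested it numerically.
- Theorem 3.4 needs uniform convexity. Its analogue for degenerate or nonconvex Hamiltonians is open.
- In high dimension, few particles may remain minimizing. Section 4.5 rules out a general remedy, but resampling may help for structured data.

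## Appendix A. Proof of Lemma 2.1

Along a solution $(\xi,\pi)$ of (2.1), we have $\partial_vH^*(\xi,\dot\xi)=\pi$ and $\partial_xH^*(\xi,\dot\xi)=\dot\pi$. For every Lipschitz curve $\zeta$ on $[a,b]$, Taylor's formula therefore gives

$$\int_a^bH^*(\xi+\zeta,\dot\xi+\dot\zeta)\le\int_a^bH^*(\xi,\dot\xi)+\pi_b\cdot\zeta_b-\pi_a\cdot\zeta_a+\frac{C_*}2\int_a^b\big(|\zeta|^2+|\dot\zeta|^2\big).\tag{A.1}$$

If $b-a=s\le1$ and $\zeta$ is affine with end values $0$ and $v$, the last term equals $\frac12C_*(s/3+1/s)|v|^2\le C_*|v|^2/s$.

*Proof of (iii).* Take the trajectory ending at $(x,p)$ at time $t$. Let $\zeta$ vanish on $[0,t-s]$ and grow affinely to $v$ on $[t-s,t]$. Then $u(x+v,t)\le I_t(\xi+\zeta)$, and (A.1) gives the claim.

*Proof of (iv).* Perturb the particle on $[t,t+s]$ by the affine curve with $\zeta_t=v$ and $\zeta_{t+s}=0$. Precede it by a minimizer for $u(X_t+v,t)$. By (2.3) and (A.1),

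$$S_{t+s}=u(X_{t+s},t+s)\le u(X_t+v,t)+S_{t+s}-S_t-P_t\cdot v+C_*|v|^2/s.$$

This is (iv).

*Proof of (i).* The set $\mathcal P(x,t)$ is nonempty by the facts quoted with (2.2). Let $p^*\in\mathcal P(x,t)$, with trajectory $(\xi,\pi)$. For every $\zeta$ with $\zeta_t=0$, minimality and (A.1) give

$$0\le I_t(\xi+\zeta)-u(x,t)\le(\nabla g(\xi_0)-\pi_0)\cdot\zeta_0+\frac{C_*}2\Big(|\zeta_0|^2+\int_0^t\big(|\zeta|^2+|\dot\zeta|^2\big)\Big).\tag{A.2}$$

Replacing $\zeta$ by small multiples of either sign shows that $\pi_0=\nabla g(\xi_0)$. The trajectory is thus the particle issued from $y=\xi_0$. Since $S_t(y)=u(x,t)$, we have $T_*(y)\ge t$. In particular, $|p^*|\le\Lambda$.

By (iii) with $s=\min\{1,t\}$,

$$u(x+v,t)-u(x,t)\le p^*\cdot v+C_*|v|^2/s.$$

At a point of differentiability, this forces $p^*=\nabla u(x,t)$. Summing the inequality over fine subdivisions of a segment shows that $u(\cdot,t)$ is $\Lambda$-Lipschitz.

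*Proof of (ii).* The lower bound follows from (2.2). For the upper bound, let $\xi+\zeta$ be the position component of the trajectory ending at $(x,p)$. Then

$$\zeta_t=0,\qquad|\zeta|\le e^{LT}|p-p^*|,\qquad|\dot\zeta|\le Le^{LT}|p-p^*|.$$

The linear term in (A.2) vanishes, so $A(x,p,t)-u(x,t)\le C_1|p-p^*|^2$. Minimize over $p^*\in\mathcal P(x,t)$. ∎

## Appendix B. Proof of Lemma 3.1

If $\kappa>N$, the claim follows from $|\mathbb E_Nf-\mathbb Ef|\le\sup f$. Assume $\kappa\le N$.

A maximal $1/(\Gamma N)$-separated subset of $\Theta$ is a net of that radius. By comparison of volumes, it has at most $(1+2B\Gamma N)^W$ points.

Let $f'=f_{\theta',i}$ with $\theta'$ in the net, and put $a=\kappa\sup f'/N$. The variance of $f'$ is at most $\sup f'\cdot\mathbb Ef'$. By Bernstein's inequality, outside an event of probability at most $2e^{-\kappa}$,

$$|\mathbb E_Nf'-\mathbb Ef'|\le\sqrt{2a\,\mathbb Ef'}+\tfrac23a\le\gamma\,\mathbb Ef'+\frac a\gamma\qquad\text{for all }\gamma\in(0,\tfrac12].$$

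By (3.3), the union of these events over the net and over $i$ has probability at most $\epsilon$.

Every $f=f_{\theta,i}$ is uniformly within $1/N$ of one such $f'$. Outside that union, therefore,

$$|\mathbb E_Nf-\mathbb Ef|\le\gamma\,\mathbb Ef+\frac{2+\gamma}N+\frac{\kappa(\sup f+1/N)}{\gamma N}\le\gamma\,\mathbb Ef+\frac{\kappa\sup f+3}{\gamma N}.\qquad∎$$

## Appendix C. Approximation in Corollary 3.5

Fix $i$, and omit the argument $t_i$. The law of $\tilde x_i$ may charge the set where $u$ is not differentiable, so we translate before mollifying.

By the theorems of Rademacher and Fubini, there are vectors $v_n\to0$ such that, almost surely, $u$ is differentiable at every $\tilde x_i+v_n$. The gradients $\nabla u(\tilde x_i+v_n)$ belong to $\mathcal P(\tilde x_i+v_n)$ and are bounded by $\Lambda$. Since $A$ and $u$ are continuous, all their limit points belong to $\mathcal P(\tilde x_i)$. Dominated convergence gives

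$$\mathbb E\operatorname{dist}\big(\nabla u(\tilde x_i+v_n),\mathcal P(\tilde x_i)\big)^2\to0.$$

For fixed $n$, the mollifications of $u(\cdot+v_n)$ are $\Lambda$-Lipschitz and converge uniformly. Their gradients converge at each point of differentiability. Hence there are smooth $\Lambda$-Lipschitz functions $\phi_i$ for which both

$$\sup|\phi_i-u(\cdot,t_i)|\qquad\text{and}\qquad\mathbb E\operatorname{dist}\big(\nabla\phi_i(\tilde x_i),\mathcal P(\tilde x_i,t_i)\big)^2$$

are as small as we wish.

Take a smooth partition of unity $(\varphi_i)$ in time with $\varphi_i(t_i)=1$, and put $\phi(x,t)=\sum_i\varphi_i(t)\phi_i(x)$. Then $|\phi|,|\nabla\phi|<\Lambda_0$ on $\mathcal K_x\times[0,T]$, and the quantity $\bar{\mathcal D}^+$ for $\phi$ is as small as we wish.

One-hidden-layer tanh networks are dense in $C^1$ on compact sets [10]. A sufficiently close network obeys the bound $\Lambda_0$ and changes $\bar{\mathcal D}^+$ arbitrarily little. It belongs to $\Theta$ once the width and $B$ are large enough. ∎
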